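# Tight Bounds on Deterministic Greedy Algorithms for the Loop Cutset Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how light a *loop cutset* a deterministic greedy algorithm can guarantee. By a greedy algorithm we mean an adaptive priority algorithm that knows the whole graph and may compute without limit, but must decide irrevocably on a variable as soon as it learns its domain size. Becker and Geiger noted that their algorithm MGA has ratio 4 when its final clean-up phase is omitted, and vertex cover gives a lower bound of 2. We prove that, for unrestricted domain sizes, the best ratio is exactly 3. The upper bound is attained in polynomial time, and the lower bound holds for networks in which one variable cuts every loop. For cutsets that leave treewidth at most $\eta$, where $\eta\ge2$ is fixed, the best ratio of such algorithms on weighted $n$-vertex graphs is $\Theta(\sqrt n)$.

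## 1 Introduction

Inference by conditioning begins with the choice of a set of variables that cuts every loop of a Bayesian network [Pe88]. One computation is then made for each instance of this set. If each variable is weighted by the logarithm of its domain size, an approximation ratio of $R$ means that the number of instances is at most the $R$th power of the smallest possible number.

The early methods for this choice, such as that of Suermondt and Cooper [SC90], were greedy: they ranked the variables, committed to the best one, and repeated. Becker and Geiger [BG94] analyzed a greedy algorithm, GA, with a logarithmic ratio. They then obtained ratio 2 with MGA, which makes two changes. It revises the weights after each choice, and it ends with a second phase that takes back redundant choices. Bafna, Berman and Fujito [BBF99] independently obtained ratio 2, also with a second phase. Every smaller constant is hard under the Unique Games Conjecture [KR08], and a recent preprint [Op26] gives NP-hardness.

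Becker and Geiger remark, without proof, that MGA has ratio 4 when the second phase is dropped. They conclude that the revision of weights is the main source of their improvement. This raises the question of whether a better rule for revising weights could make the second phase unnecessary. For weighted vertex cover, the problem to which they compare their own, a greedy algorithm does achieve ratio 2 [Cl83].

The usual framework for such questions is that of *priority algorithms* [BNR03, DI09, BBLM10]. Davis and Impagliazzo [DI09] proved that deterministic priority algorithms cannot beat 2 for weighted vertex cover, even on complete bipartite graphs. This bound carries over to loop cutsets, and we know of no larger one. The online bounds of [BFG+23] concern a different setting, in which an adversary reveals the graph piece by piece.

We show that the answer is 3. No deterministic priority algorithm has a smaller constant ratio, even if it knows the graph and has unlimited time, and a simple polynomial algorithm has ratio 3. Thus no way of ranking variables and revising weights can replace the second phase. Without it, the best guarantee on the number of instances is the cube of the optimum. The lower bound uses very large and unequal domain sizes. As a by-product of the upper bound, we improve Singla's $O(\log n)$ ratio for feedback sets with costly inspection of weights [Si18] to 3.

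We also consider *$\eta$-cutsets*, whose removal leaves treewidth at most $\eta$ (these are the $w$-cutsets of [BD04]). For every fixed $\eta$, the weighted problem has a randomized polynomial approximation with constant ratio [Wl25]. For deterministic greedy algorithms the picture is as follows.

| $\eta$ | Problem | Best greedy ratio |
|---|---|---|
| 0 | vertex cover | 2 [Cl83, DI09] |
| 1 | vertex feedback set, loop cutset | 3 (Theorems 2 and 5) |
| $\ge2$, fixed | $\eta$-cutset | $\Theta(\sqrt n)$ (Theorems 7 and 8) |

Section 2 defines the problems and the class of algorithms. Section 3 proves the two bounds of 3, and Section 4 treats $\eta$-cutsets.

## 2 Loop Cutsets and Greedy Algorithms

A *loop* of a directed acyclic graph $D$ is a cycle of its underlying undirected graph. A vertex is a *sink* of a loop if both of its edges on the loop point to it. A *loop cutset* contains a non-sink vertex of every loop. The weight $w(v)$ is the base-2 logarithm of the domain size of $v$, and $w(X)=\sum_{v\in X}w(v)$.

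A *vertex feedback set* of a simple undirected graph $G$ is a set of vertices that meets every cycle. The *WVFS problem* asks for one of minimum weight. In each problem, $F$ denotes the output of an algorithm and $F^*$ an optimal solution.

**Definition.** A *greedy algorithm* is a deterministic procedure that is given the graph and a finite set $\Omega$ of positive numbers containing all the weights. It learns the weights by asking questions of the form "is $w(v)=x$?", where $v$ is an undecided vertex and $x\in\Omega$. A negative answer commits it to nothing. After a positive answer it must immediately and permanently *accept* or *reject* $v$. Eventually every vertex is decided, and the accepted vertices must form a feasible solution.

This is the adaptive priority model with the graph known in advance. A priority order on the pairs $(v,x)$ is just a list of questions, asked until the first positive answer. For example, the first phase of MGA asks in increasing order of $(x-y(v))/d(v)$, where $d(v)$ is the current degree and $y(v)$ is the weight subtracted from $v$ so far. GA does the same with $y=0$.

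Priorities may depend on the whole graph and on all earlier answers. Our lower bounds therefore also hold in the models where a vertex reveals its neighbors only when it is processed. An algorithm can always decide on a vertex regardless of its weight, by asking about every value.

Two standard reductions let us work with the WVFS problem.

For the upper bound we use the splitting graph of [BGNR94]. Each vertex $v$ of $D$ becomes an edge $v_{\rm in}v_{\rm out}$, and each arc $u\to v$ becomes an edge $u_{\rm out}v_{\rm in}$. A set $X$ is a loop cutset exactly when $\{v_{\rm out}:v\in X\}$ is a vertex feedback set. We give $v_{\rm out}$ the weight $w(v)$ and give $v_{\rm in}$ the known weight $\infty$. Every cycle then has a vertex of finite weight.

For the lower bound, replace each edge $uv$ of $G$ by a new binary variable with parents $u$ and $v$. The loops of this network correspond to the cycles of $G$, and their sinks are the new variables. Hence a set is a loop cutset exactly when its original vertices form a vertex feedback set. Rational weights are scaled to integers, and $v$ receives a domain of size $2^{w(v)}$. A greedy algorithm for the network yields one for $G$ with no worse ratio.

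## 3 Bounds for the WVFS Problem

### 3.1 The Cycle Rank Algorithm

The *cycle rank* $\nu(H)$ of a graph $H$ is the dimension of its cycle space over $GF(2)$. It equals the number of edges, minus the number of vertices, plus the number of components. Put
$$\rho_H(v)=\nu(H)-\nu(H-v).$$

The following algorithm revises weights as MGA does, with $\rho$ in place of the degree. Such rates were used by Fujito [Fu99], and they are close to those of [BBF99, CGHW98]. All of those algorithms end by removing redundant vertices. What we add is an analysis without that step.

**ALGORITHM CRA**

> **Input:** A weighted graph $G$.
> **Output:** A vertex feedback set $F$.
>
> Set $F\leftarrow\emptyset$ and $y(v)\leftarrow0$ for all $v$.
> **While** $H=G-F$ has a cycle **do**
> 1. Among the vertices with $\rho_H(v)>0$, choose $v$ to minimize $\lambda=(w(v)-y(v))/\rho_H(v)$.
> 2. Add $\lambda\rho_H(u)$ to $y(u)$ for every vertex $u$ of $H$.
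> 3. Add $v$ to $F$.

CRA is greedy: Step 1 asks about the pairs $(v,x)$ in increasing order of $(x-y(v))/\rho_H(v)$. The number $\rho_H(v)$ is the degree of $v$ minus the number of components of $H-v$ adjacent to $v$. One depth-first search finds all these numbers, so on an explicitly given input CRA takes $O(|V|(|V|+|E|))$ operations.

**Lemma 1** *Let $X$ be a vertex feedback set of $H$. Then*
$$\sum_{v\in X}\rho_H(v)\ge\nu(H)
\qquad\text{and}\qquad
\sum_{v:\,\rho_H(v)>0}(\rho_H(v)-1)\le2\nu(H).$$

**Proof:** Restrict each element of the cycle space to the edges at $v$. The kernel of this linear map is the cycle space of $H-v$, so its rank is $\rho_H(v)$. The maps for $v\in X$ have trivial common kernel, because $H-X$ is a forest. This gives the first inequality.

Let $K$ be the union of the cycles of $H$. It has the same cycle space as $H$, and its vertices are those with $\rho_H(v)>0$. An element of the cycle space uses an even number of edges at each vertex, so $\rho_H(v)\le d_K(v)-1$ for $v$ in $K$. The second sum is therefore at most
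$$\sum_{v\in V(K)}(d_K(v)-2)=2(|E(K)|-|V(K)|)\le2\nu(H).\qquad\Box$$

Let $v_1,\dots,v_t$ be the vertices chosen by CRA. Let $H_i,\nu_i,\rho_i,\lambda_i$ refer to iteration $i$. By Step 1, we always have $\lambda_i\ge0$ and $y(v)\le w(v)$, with equality in the latter once $v$ is chosen. Each iteration lowers the cycle rank, so $t-i+1\le\nu_i$. The second part of Lemma 1 now gives
$$\sum_{j\ge i}\rho_i(v_j)\le(t-i+1)+2\nu_i\le3\nu_i. \tag{1}$$
Since $F^*\cap V(H_i)$ is a vertex feedback set of $H_i$, Eq. 1 and the first part of the lemma yield
$$w(F)=\sum_i\lambda_i\sum_{j\ge i}\rho_i(v_j)
\le3\sum_i\lambda_i\nu_i
\le3\sum_{v\in F^*}y(v)\le3w(F^*).$$
We have proved:

**Theorem 2** *CRA is a polynomial greedy algorithm with ratio at most 3 for the WVFS problem. Applied to the splitting graph, it has ratio at most 3 for the loop cutset problem.*

Having a single phase matters when information is costly. In the model of [Si18], the weights are independent nonnegative random variables $X_v$ with known distributions. Inspecting $X_v$ costs $\pi_v>0$, and only inspected vertices may be chosen. A policy pays for its inspections and for the vertex feedback set it chooses. The reduction in the next proof is due to [KWW16, Si18].

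**Corollary 3** *For explicitly given finite distributions, there is a polynomial policy whose expected cost is at most 3 times that of the best adaptive policy.*

**Proof:** Define $\tau_v$ by $\mathbb E(\tau_v-X_v)^+=\pi_v$, and put $Y_v=\max(X_v,\tau_v)$. Whether a policy inspects $v$ is independent of $X_v$. Its expected cost is therefore unchanged if each inspection is charged $(\tau_v-X_v)^+$. It follows that the expected cost is at least $\mathbb E\,Y(F)$. Equality holds if every inspected vertex with $X_v<\tau_v$ is chosen.

Run CRA with $\tau_v$ as the provisional weight of each uninspected vertex. When Step 1 selects such a vertex, inspect it. If $X_v\le\tau_v$, proceed with this choice. Otherwise change its weight to $X_v$ and repeat Step 1. Provisional weights never exceed $Y$, so this is a run of CRA with weights $Y$. It meets the condition for equality, and Theorem 2 applies to every outcome. □

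### 3.2 The Lower Bound

The hard graph has a *root* $a$ and $m$ *branches*. Branch $i$ consists of a *hub* $b_i$, adjacent to $a$, and $N$ *tips*, each adjacent to both $a$ and $b_i$. A set *cuts* a branch if it contains the hub or all the tips.

A set is a vertex feedback set exactly when it contains $a$ or cuts every branch. The triangles make this condition necessary. It is sufficient because what remains is then a union of stars.

The idea is to nest two rent-or-buy decisions. In each branch the algorithm will pay about twice the cost of the cheaper cut. After that it will still have to pay for the root. Harmonic weights keep the unpaid part of the graph cheap throughout, as in the lower bounds for deferred-acceptance auctions in [DGR17]. A rejection is punished by making the alternatives heavy, as in [DI09].

Fix a rational $\delta\in(0,1/5]$. Let $m$, and then $N$, be the least integers such that
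$$\delta\sum_{j=42}^{m}\frac1j\ge3,
\qquad
\prod_{j=42}^{N}\Bigl(1+\frac{\delta}{3j}\Bigr)\ge3m. \tag{2}$$
Call the resulting graph $G_\delta$. We have $m=e^{O(1/\delta)}$ and $N=m^{O(1/\delta)}$, so $G_\delta$ has $e^{O(1/\delta^2)}$ vertices. Let
$$\Omega_\delta=\{1,12,42\}\cup\{\delta/r,\ \delta^2/(rs):1\le r\le m,\ 1\le s\le N\},$$
where $r$ and $s$ are integers.

An adversary answers the questions. It regards each branch as *open* or *closed*, and initially all are open. It keeps the following quantities:

- $r$ is the number of open branches, and $\beta=\delta/r$.
- $s_i$ is the number of undecided tips of branch $i$.
- $p_i$ is the weight accepted from branch $i$ while it was open, and $P=\sum_ip_i$.

Each vertex whose weight is not yet fixed has a floor and a ceiling.

| Vertex | Floor | Ceiling |
|---|---|---|
| root | $1$ | $42$ |
| hub of an open branch | $\beta$ | $12$ |
| tip of open branch $i$ | $\delta\beta/s_i$ | $1$ |

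When the adversary reacts to a decision, $\beta$ and the floors have the values they had when the question was asked.

**ADVERSARY**

> 1. On the question "is $w(v)=x$?", answer truthfully if $w(v)$ is fixed. Otherwise answer yes exactly when $x$ lies between the floor and the ceiling of $v$, inclusive, and in that case fix $w(v)=x$.
> 2. When a vertex of an open branch $i$ is accepted, add its weight to $p_i$. If the vertex is the hub, or if now $p_i\ge2\beta$, fix the undecided vertices of the branch at their floors and close the branch.
> 3. **Stop** when $P\ge3$, or the root is decided, or a vertex of an open branch is rejected.

On stopping, the adversary fixes all remaining weights between their floors and ceilings, as described below, and answers truthfully from then on. Floors never decrease and ceilings never change. Hence the final weights agree with every answer, and the algorithm, being deterministic, makes the same decisions when run on those weights.

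The following lemma is proved in Section 3.3.

**Lemma 4** *Whenever a question is asked before the adversary stops:*

*(a) $r\ge42$;*

*(b) every open branch has $p_i<2\beta$ and $s_i\ge42$;*

*(c) all the closed branches can be cut at total weight at most $P/2+3\delta/2$.*

**Theorem 5** *For every greedy algorithm there are weights from $\Omega_\delta$ on $G_\delta$ for which*
$$w(F)\ge(3-5\delta)\,w(F^*).$$
*Consequently, every greedy algorithm for the WVFS problem or the loop cutset problem has ratio at least $3-O(1/\sqrt{\log n})$ on inputs with $n$ vertices and unrestricted weights or domain sizes.*

**Proof:** The root is eventually decided, so the adversary stops. Consider the moment at which the last question before the stop is asked. Let $S$ consist of a cheapest cut of each closed branch and the hubs of all open branches. Then $S$ is a vertex feedback set. At their floors these hubs weigh $r\beta=\delta$ in total. With those weights, Lemma 4(c) and $P<3$ give
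$$w(S)\le P/2+5\delta/2\le2. \tag{3}$$

There are five ways to stop. In each, every unfixed weight that is not mentioned is fixed at its floor.

*Case 1: $P$ reaches 3.* The root gets weight 1. Thus $w(F^*)\le1$ and $w(F)\ge3$.

*Case 2: the root is accepted.* Eq. 3 gives $P\ge2w(F^*)-5\delta$. Also $w(a)\ge1$ and $w(a)\ge w(F^*)$. Therefore
$$w(F)\ge P+w(a)\ge2w(F^*)+(1-5\delta)w(a)\ge(3-5\delta)w(F^*).$$

*Case 3: a tip of open branch $i$ is rejected.* Fix $w(a)=42$ and $w(b_i)=12$. The output contains one of these two vertices, so $w(F)\ge12$. By Lemma 4(b), the tips of branch $i$ weigh at most $2\beta+1+\delta\beta<2$ in total. Replacing $b_i$ in $S$ by these tips gives $w(F^*)\le4$.

*Case 4: the hub of open branch $i$ is rejected.* Fix $w(a)=42$, and give weight 1 to the undecided tips of branch $i$. There are at least 42 such tips. The output contains the root or all of them, so $w(F)\ge42$. Since $w(b_i)\le12$, the set $S$ shows that $w(F^*)\le14$.

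*Case 5: the root is rejected.* Fix every unfixed weight at its ceiling. The output must cut at least 42 open branches, and by Lemma 4(b) each costs at least 12. Thus $w(F)\ge12\cdot42$, while $w(F^*)\le w(a)\le42$.

This proves the first statement. For the second, take $\delta=\Theta(1/\sqrt{\log n})$, apply the reduction of Section 2 in the case of loop cutsets, and pad with isolated vertices. □

The networks obtained are planar and have two layers. Each variable has at most two parents, and the root alone is a loop cutset.

A short second phase does not help either.

**Corollary 6** *For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. Suppose a deterministic algorithm for the WVFS problem first decides on all $n$ vertices greedily and then reverses at most $\gamma n$ decisions. Then its ratio is at least $3-\varepsilon$ on arbitrarily large graphs.*

**Proof:** Take $q$ disjoint copies of $G_\delta$, each with $n_0$ vertices, and run a separate adversary on each. The bound of Theorem 5 holds in every copy in which no decision is reversed. At most $\gamma qn_0$ copies are altered. The optimum of each copy lies between $\omega=\min\Omega_\delta$ and 42, so the altered copies carry at most a fraction $42\gamma n_0/\omega$ of $w(F^*)$. Choose $\delta$, and then $\gamma$, small enough. □

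### 3.3 A Lemma about Open and Closed Branches

We now prove Lemma 4. Before the stop we have $P<3$, and the only decided vertices of an open branch are accepted tips.

**Proof of (a):** When branch $i$ closes, either its hub has been accepted or $p_i\ge2\beta$. In both cases $p_i\ge\beta$. So the branch that closed when $j$ branches were open contributes at least $\delta/j$ to $P$. Hence
$$\delta\sum_{j=r+1}^m\frac1j\le P<3,$$
and Eq. 2 gives $r\ge42$.

**Proof of (b):** The inequality $p_i<2\beta$ holds initially and after each acceptance that leaves the branch open. It persists because $\beta$ never decreases.

Let $\beta_0=\delta/m$ be the initial value of $\beta$. An open branch then has $p_i+\beta_0<3\beta$. A tip accepted when $j$ tips of the branch are undecided weighs at least
$$\frac{\delta\beta}{j}>\frac{\delta}{3j}(p_i+\beta_0).$$
Its acceptance therefore multiplies $p_i+\beta_0$ by at least $1+\delta/(3j)$. For a branch that is still open,
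$$\beta_0\prod_{j=s_i+1}^N\Bigl(1+\frac\delta{3j}\Bigr)\le p_i+\beta_0<3\beta\le3m\beta_0.$$
Eq. 2 now gives $s_i\ge42$.

**Proof of (c):** Consider a closed branch $i$, and take $\beta$ at the time it closed. If a tip closed it, then $w(b_i)=\beta\le p_i/2$.

If the hub closed it, the undecided tips were given total weight $\delta\beta\le\delta p_i$. The whole branch then weighs at most $(1+\delta)p_i$. The hub and the set of tips are disjoint cuts, so one of them weighs at most $(1+\delta)p_i/2$.

Summing over the closed branches gives at most $(1+\delta)P/2\le P/2+3\delta/2$. □

## 4 Results for Wider Cutsets

An *$\eta$-cutset* of $G$ is a set $X$ such that $G-X$ has treewidth at most $\eta$. We show that no constant greedy ratio survives beyond $\eta=1$.

### 4.1 The Lower Bound

The adversary below extends the argument of [DI09] from two competing sets of vertices to $k$ such sets. Treewidth 2 is what allows a graph to express this choice.

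**Theorem 7** *Let $\eta,k\ge2$. There is a graph with $2k^2+k+1+\eta$ vertices on which every greedy algorithm for the weighted $\eta$-cutset problem has ratio at least $k/2$. Three weight values suffice.*

**Proof:** The *frame* consists of vertices $z_0,\dots,z_k$ and a clique of $\eta$ further vertices, each adjacent to $z_0$ and $z_k$. For $i=1,\dots,k$, add a *bundle* of $2k$ vertices, each adjacent to $z_{i-1}$ and $z_i$.

A set that avoids the frame is an $\eta$-cutset exactly when it contains a whole bundle. Indeed, if every bundle keeps a vertex, then a path through the bundles joins $z_0$ to $z_k$, and the remaining graph has a $K_{\eta+2}$ minor. If a bundle is removed, then every remaining block is either $K_{\eta+2}$ minus an edge or a subgraph of $K_{2,2k}$. These have treewidth at most $\eta$.

Each bundle vertex will be *light*, of weight 1, or *heavy*, of weight $W=2k^2$. Frame vertices have weight $k^2W$. Since $w(F^*)\le2kW$, accepting a frame vertex gives ratio at least $k/2$. We may therefore assume that the output avoids the frame and contains a whole bundle.

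Initially all bundles are open. For an undecided vertex of an open bundle, the adversary answers yes to whichever of the values 1 and $W$ is asked first. Once $k$ light vertices of a bundle have been accepted, it makes the other $k$ heavy and closes the bundle. It stops at the first of the following events.

*Case 1: only one bundle is still open.* Make its undecided vertices light, so that $w(F^*)\le2k$. The algorithm has accepted $k(k-1)$ light vertices in closed bundles. It must also take all of the open bundle or $k$ heavy vertices. Hence $w(F)\ge k(k+1)$.

*Case 2: a heavy vertex of an open bundle is accepted.* Make all unfixed vertices light. Another bundle is open and is now entirely light. Thus $w(F^*)\le2k$ and $w(F)\ge2k^2$.

*Case 3: a vertex of an open bundle is rejected.* Make the rest of that bundle light and all other unfixed vertices heavy. Then $w(F^*)\le W+2k\le2W$. Every other bundle has at least $k$ heavy vertices, so $w(F)\ge kW$. □

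### 4.2 The Matching Algorithm

The next algorithm shows that $\sqrt n$ is the correct order for the model. It is not polynomial. It alternates between rejecting heavy vertices and accepting light ones, in the manner of the two-way greedy algorithms of [FPV21].

For an undecided vertex $v$, let $\ell(v)$ and $u(v)$ be the least and greatest values of $\Omega$ not yet ruled out. For an accepted vertex put $u(v)=0$. A cutset is *available* if it contains no rejected vertex. Initially the set of all vertices is available.

**ALGORITHM TWA**

> Set $\Phi\leftarrow0$ and $y(v)\leftarrow0$ for all $v$. **Repeat:**
> 1. Find an available cutset $T$ minimizing $U=\sum_{v\in T}u(v)$. If $U\le\sqrt n\,\Phi$, accept the undecided vertices of $T$, reject all other undecided vertices, and halt.
> 2. Otherwise, if some undecided $v\notin T$ has $u(v)>U/\sqrt n$, ask whether $w(v)=u(v)$, and reject $v$ if so.
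> 3. If there is no such vertex, raise $\Phi$ at rate $U$, and raise $y(v)$ at rate $u(v)$ for every undecided $v$. Stop raising when $\sqrt n\,\Phi=U$ or some undecided $v$ has $y(v)=\ell(v)$. In the latter case ask whether $w(v)=\ell(v)$, and accept $v$ if so.

**Theorem 8** *For every $\eta$, TWA is a greedy algorithm with ratio at most $2\sqrt n+1$ for the weighted $\eta$-cutset problem on $n$ vertices.*

**Proof:** The set $T$ stays available after Steps 2 and 3, and the numbers $u(v)$ never increase. Hence Step 1 is always possible and $U$ never increases. Each round halts, asks a new question, or makes the next round halt. So the algorithm terminates, and its output contains a cutset.

We always have $y(v)\le w(v)$, with equality for the vertices accepted in Step 3. In that step, $\sum_v y(v)$ grows at rate at most $U+n\cdot U/\sqrt n$. These vertices therefore weigh at most $(1+\sqrt n)\Phi$. The vertices accepted on halting weigh at most $U\le\sqrt n\,\Phi$. Thus
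$$w(F)\le(2\sqrt n+1)\Phi.$$

It remains to show that $\Phi\le w(F^*)$. Suppose Step 2 never rejects a vertex of $F^*$. Then $F^*$ is available in every execution of Step 3, so $\sum_{v\in F^*}y(v)$ grows at rate at least $U$. This gives $\Phi\le w(F^*)$.

Suppose instead that Step 2 rejects a vertex of $F^*$ when $U=U_0$. Then $w(F^*)>U_0/\sqrt n$. At that time $\Phi<U_0/\sqrt n$, and afterwards $\Phi$ is never raised beyond $U/\sqrt n\le U_0/\sqrt n$. Again $\Phi\le w(F^*)$. □

The proof uses only that supersets of feasible sets are feasible. The bound therefore holds for every feasible weighted covering problem on $n$ elements.

## Remark

The lower bounds are proved for deterministic algorithms only, and we do not know whether randomization can beat 3. They also need unequal weights, since an algorithm with unlimited time solves an unweighted instance from the graph alone. Finally, CRA uses the global structure of the graph. Theorem 5 applies to priority algorithms that see only the neighbors of processed vertices, but we do not claim that such algorithms attain 3.
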